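# The Best Guarantee for Service Center Location when Decision-Dependent Demand Is Observed at Only $t$ Locations at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner opens $B$ of $n$ equally costly service centers, and demand depends on which centers are open. The maximum attraction principle predicts this demand from single-location data by assuming that the customers' sets of acceptable locations are nested. This paper drops that assumption and asks what fraction of the optimal utility a randomized plan can guarantee in expectation when no customer is observed at more than $t\le B$ locations.

With exact data, no capacities and even $t$, the answer in the worst case over $n$ lies between $2t^2/(B+9t^2)$ and $2t^2/B$. For $t=o(\sqrt B)$ these bounds agree asymptotically, at twice the guarantee given by approximate inclusion–exclusion.

With $N$ adaptively questioned customers, the answer is $\Theta(\min\{1,\ t\min\{t,\log N\}/B\})$, provided that $n\ge B^2$, that $N$ exceeds a fixed polynomial in $n$, and that the optimal utility per customer is at least $1/n$. This order is attained in time polynomial in $n$ and $N$, even with capacities and even if only visits to pilot centers with posted fees are observed.

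## 1. Introduction

A facility location model takes customer demand as an input. For clinics, test centers and stores, demand depends on the locations that are opened. The planner therefore needs the demand of exponentially many plans, almost none of which has ever been tried.

Luo (2020) resolved this difficulty with the *maximum attraction principle*: the demand that a plan draws from a customer site is the largest demand that one of its centers would draw alone. He observed that survey answers obey the principle when the groups of customers attracted by the locations form a chain under inclusion. He also noted that real customers may violate it.

Without such a principle, the planner must learn how locations overlap. The available data are local, since a respondent can assess only so many locations and a pilot program can open only so many centers. We ask how good a plan of $B$ centers can be if every observation involves at most $t$ locations and the population is arbitrary.

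We assume equal opening costs and measure guarantees in expectation. The results are as follows.

1. **Exact data.** In the uncapacitated case with even $t$ and $B\ge2$, the best guarantee $\rho(B,t)$ that holds for every $n$ satisfies
$$\frac{2t^2}{B+9t^2}\le\rho(B,t)\le\frac{2t^2}{B}$$
(Theorems 1 and 2). For example, pairwise data are worth $(8-o(1))/B$. For fixed $t$, a polynomial-size convex quadratic program comes arbitrarily close to the lower bound.

2. **Finitely many respondents.** Let $n\ge B^2$ and let the optimal utility per customer be at least $1/n$. Fix $d<t$ with $d^2\le B$, and put $M=(1+d/t)^{t+d}(1-d/t)^{t-d}$. In the uncapacitated case, $Mn^{O(1)}$ respondents give a guarantee of almost $d^2/(B+3d^2)$. With $M/n^{O(1)}$ respondents, no procedure guarantees more than $(2d^2+3)/B$ (Theorems 3 and 4).

3. **Capacities and pilots.** Under the same conditions on $n$ and the optimal utility, and for $N$ above a fixed polynomial in $n$, the best guarantee from $N$ observations is
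$$\Theta\Big(\min\Big\{1,\ \frac{t\,\min\{t,\log N\}}{B}\Big\}\Big).$$
A greedy algorithm attains this order with capacities, observing only whether a customer visits a pilot with posted fees (Theorem 5 and Corollary 1).

A constant guarantee thus requires $t$ of order $\sqrt B$ with unlimited data. It requires $t$ of order $B/\log B$ when $n\ge B^2$ and $N$ are polynomial in $B$. Both orders are sufficient, the second for a large enough polynomial $N$.

### Literature review

Distributionally-robust location models with decision-dependent demand or utility have been studied by Luo and Mehrotra (2019), Basciftci et al. (2021) and Rahimian and Mehrotra (2026). Luo (2021) analyzed the polytope of the maximum attraction model. These papers specify the form of the decision dependency in advance. Balkanski et al. (2017) showed that coverage functions cannot be optimized well from passively sampled sets. Ahmadnejadsaein et al. (2026) studied assortment pilots that are limited in number, whereas ours are limited in size.

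The closest work on our question is by Downie et al. (2022). They proved that evaluations of a monotone submodular function on sets of size at most $t$ cannot guarantee more than $t/B$. They also gave algorithms with curvature-dependent guarantees, with store location and coverage as motivating examples. We determine the worst case for location objectives and find that it is quadratic in $t$.

The problem of *estimating* the value of one plan is well understood. Linial and Nisan (1990) showed that $t$-wise intersections determine the size of a union of $B$ sets within a factor $\Theta(B/t^2)$ for $t\le\sqrt B$. Kahn et al. (1996) refined this for larger $t$, and Chierichetti et al. (2024) found the same square-root threshold for learning random utility models. Trade-offs between degree, coefficient size and statistical distance were developed by Servedio et al. (2012), Bogdanov and Williamson (2017), Bogdanov et al. (2019) and Huang and Viola (2022). An exponent of order $d^2/t$ already appears in that literature.

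These results do not settle the *optimization* problem. An impossibility proof must defeat every plan at once, including plans that combine parts of many candidates. Such combinations do help, as Theorem 1 shows. On the algorithmic side, approximate values of a coverage function do not in general permit its efficient maximization (Horel and Singer 2016). Borrowed techniques are credited where they are used.

## 2. Problem Formulation

### 2.1 A location model with individual scores

We use the following notation.

| Symbol | Meaning |
|---|---|
| $\mathcal F$, $n$ | the set of candidate locations and its size |
| $B$ | the number of centers that may be opened, $2\le B\le n$ |
| $a\in[0,1]^{\mathcal F}$ | a customer's scores, with $a_j=0$ if she will not visit $j$ |
| $\mu$ | the population, a finitely supported distribution of $a$ |
| $C_j\in[0,1]$ | the known capacity of $j$, as a fraction of the population |
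| $t$ | the largest number of locations in one observation, $1\le t\le B$ |

As in the survey model of Luo (2020), a score is the utility that the customer gains from service. We keep individual scores instead of averaging them over a site. Several customer sites are covered by taking $\mu$ to be their mixture.

A *plan* is a set $Y\subseteq\mathcal F$ with $|Y|\le B$. Customers are assigned after it is opened, so its utility is
$$Q(Y)=\max\Big\{\mathbb E\sum_{j\in Y}a_jz_j(a):\ \sum_{j\in Y}z_j(a)\le1\ \ \forall a,\quad \mathbb E\,z_j(a)\le C_j\ \ \forall j,\quad z\ge0\Big\}.$$
Linear programming duality gives
$$Q(Y)=\min_{\lambda\ge0}\Big\{\sum_{j\in Y}C_j\lambda_j+\mathbb E\max_{j\in Y}(a_j-\lambda_j)^+\Big\}.\tag{1}$$
We write $O$ for an optimal plan with $|O|=B$, and $\mathrm{OPT}=Q(O)$.

In the uncapacitated case, where all $C_j=1$, the utility is $f(Y)=\mathbb E\max_{j\in Y}a_j$. Let $r$ be uniform on $[0,1]$ and independent of $a$. Put $v_j=\mathbf 1\{a_j>r\}$ and $v(Y)=\sum_{j\in Y}v_j$. Then $f(Y)=\mathbb P(v(Y)\ge1)$.

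If $Y$ consists of $B$ independent draws from a distribution $x$ on $\mathcal F$, then
$$\mathbb E f(Y)=\mathbb E\,c(x\cdot v),\qquad\text{where } c(p)=1-(1-p)^B.$$
Since $c(p)\ge1-e^{-Bp}\ge Bp/(1+Bp)$, we have
$$\min\{Bp,\,A\}\le(1+A)\,c(p)\qquad\text{for all }p\in[0,1],\ A\ge0.\tag{2}$$

### 2.2 Some remarks on the data

The planner does not know $\mu$. We consider three kinds of information, from strongest to weakest.

* **Exact data.** She knows the marginal law $\mu_W$ of $(a_j)_{j\in W}$ for every $W$ with $|W|\le t$.
* **A survey.** In each of $N$ rounds she chooses such a set $W$ and sees $(a_j)_{j\in W}$ for a new independent customer.
* **Pilots.** In each of $N$ rounds she opens such a set $W$ and posts a fee at each center. She sees only whether a new customer has a score above the fee at some center.

The choices may be adaptive and randomized. We define $\rho(B,t)$ as the supremum of all $\rho$ such that, for every $n$, some randomized rule maps exact data to a plan with $\mathbb Ef(Y)\ge\rho\,\mathrm{OPT}$ for every uncapacitated population.

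### 2.3 A distributionally-robust model

Let $\mathcal P_t$ be the set of populations with the same exact data as $\mu$. The *robust plan* maximizes $\inf_{\mu'\in\mathcal P_t}Q_{\mu'}(Y)$.

The maximum attraction principle is the case $t=1$. For 0–1 scores with $D_j=\mathbb P(a_j=1)$, every population in $\mathcal P_1$ has $f(Y)\ge\max_{j\in Y}D_j$, and the nested population $a_j=\mathbf 1\{r<D_j\}$ attains equality.

The following polynomial is due to Linial and Nisan (1990).

**Lemma 1.** *For integers $m\ge1$ and $L\ge2$, there are a polynomial $u$ of degree $m$ and a number $\eta\ge m^2/(L-1+m^2)$ such that $u(0)=0$ and*
$$\eta\le u(s)\le\min\{1,\eta s\}\qquad\text{for }1\le s\le L.$$

*Proof.* Let $T_m$ be the Chebyshev polynomial, and put
$$\ell(s)=\frac{L+1-2s}{L-1},\qquad A=T_m(\ell(0)),\qquad u(s)=\frac{A-T_m(\ell(s))}{A+1},\qquad\eta=u(1)=\frac{A-1}{A+1}.$$
On $[1,L]$ we have $|\ell|\le1$, so $\eta\le u\le1$.

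Recall that $|T_m'|\le m^2$ on $[-1,1]$ and $T_m'\ge m^2$ on $[1,\infty)$. Hence $A\ge1+2m^2/(L-1)$, which gives the bound on $\eta$. The same facts give $\max_{[1,L]}|u'|\le\min_{[0,1]}u'\le\eta$, so $u(s)\le\eta s$ on $[1,L]$. ∎

**Proposition 1.** *With or without capacities, the robust plan has utility at least $\frac{t^2}{B-1+t^2}\mathrm{OPT}$.*

*Proof.* Apply Lemma 1 with $m=t$ and $L=B$. Fix $\lambda\ge0$, and let $s$ count the $j\in O$ with $a_j-\lambda_j>r$. For fixed $r$, the quantity $u(s)$ is a sum of functions of at most $t$ scores. Its expectation is therefore constant on $\mathcal P_t$, and for every $\mu'\in\mathcal P_t$,
$$\eta\,\mathbb P_\mu(s\ge1)\le\mathbb E\,u(s)\le\mathbb P_{\mu'}(s\ge1).$$
Since $\mathbb P(s\ge1)=\mathbb E\max_{j\in O}(a_j-\lambda_j)^+$, equation (1) gives $Q_{\mu'}(O)\ge\eta\,\mathrm{OPT}$. The robust plan has at least this worst-case value, and $\mu\in\mathcal P_t$. ∎

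## 3. The Best Guarantee with Exact Data

### 3.1 A quadratic program that doubles the guarantee

Let $t=2m$ and $2\le L\le B$, and take $u$ and $\eta$ from Lemma 1. For a distribution $q$ on the $L$-element subsets of $\mathcal F$, define
$$w_q(v)=\sum_Sq_S\,u(v(S))\in[0,1].$$

**Algorithm 1.**

1. Find a distribution $q$ that maximizes the concave quadratic function $\mathbb E[w_q-w_q^2]$.
2. Put $x_j=\frac1L\sum_{S\ni j}q_S$, and open $B$ independent draws from $x$.

The function $w_q-w_q^2$ is a polynomial of degree at most $t$ in $v$ with no constant term. By inclusion–exclusion, its expectation is a linear combination of the values $f(W)$ with $|W|\le t$. The algorithm needs only these values.

**Theorem 1.** *In the uncapacitated case with even $t$, Algorithm 1 returns a plan with*
$$\mathbb Ef(Y)\ge\frac{2t^2}{B+Bt^2/(4L)+8t^2}\,\mathrm{OPT}.$$
*With $L=B$ this gives $\rho(B,t)\ge2t^2/(B+9t^2)$. With $L=\min\{B,\lceil t^2/\varepsilon\rceil\}$ and $0<\varepsilon\le1$, the program has $n^{O(t^2/\varepsilon)}$ variables and guarantees $2t^2/((1+\varepsilon)B+9t^2)$.*

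*Proof.* Let $q^*$ be uniform on the $L$-element subsets of $O$. Write
$$w=w_q,\qquad w^*=w_{q^*},\qquad p=x\cdot v,\qquad\chi=\mathbf 1\{v(O)\ge1\},\qquad\zeta=\eta L/B.$$
A set drawn from $q^*$ contains a given element of $O$ with probability $L/B$. Lemma 1 therefore gives
$$w^*\ge\zeta\chi,\qquad w\le\eta Lp=\zeta Bp.$$

Put $E=8(w^*-w)(1-2w)$. First-order optimality of $q$ in the direction of $q^*$ says that $\mathbb E[E]\le0$. For every $v$ we have
$$1+E=(1-w^*)(1-4w)^2+w^*(3-4w)^2\ge0\tag{3}$$
and
$$E=8w^*-16w^*w-8w+16w^2\ge8\zeta\chi-24w.$$
Combining these two bounds and applying (2),
$$8\zeta\chi-E\le\min\{24\zeta Bp,\ 1+8\zeta\}\le(1+32\zeta)\,c(p).$$
Taking expectations gives $8\zeta\,\mathrm{OPT}\le(1+32\zeta)\,\mathbb Ef(Y)$. Finally, Lemma 1 gives $1/\zeta\le B/L+4B/t^2$. ∎

The nonnegative quadratic in (3) also describes one step of inversion about the average in the search algorithm of Grover (1996).

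### 3.2 A family of indistinguishable populations

We use the interpolation formula of Riesz (1914). For an integer $d\ge1$ and $k=1,\dots,2d$, let
$$\theta_k=\frac{(2k-1)\pi}{2d},\qquad\omega_k=\frac1{4d^2\sin^2(\theta_k/2)}.$$
Then $\sum_k\omega_k=1$, and every trigonometric polynomial $h$ of degree at most $d$ satisfies
$$h'(0)=d\sum_{k=1}^{2d}(-1)^{k+1}\omega_k\,h(\theta_k).\tag{4}$$
We apply (4) in two angles. This is related to the argument by which Sarantopoulos (1991) extended Markov's inequality to normed spaces.

Split $n=GB$ locations into groups $\mathcal F_1,\dots,\mathcal F_G$ of size $B$. For $\varphi\in\mathbb R^G$, let $\Pi(\varphi)$ be the population with independent 0–1 scores in which each location of group $g$ is accepted with probability $\sin^2(\varphi_g/2)$.

Draw $k$ and $l$ independently from $\omega$, and independently draw $\sigma$ uniformly from $\{-1,1\}^G$. Define
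$$\Lambda^0=\mathbb E\,\Pi(\theta_k\mathbf 1+\theta_l\sigma),\qquad\Lambda^g=\mathbb E\big[(1-(-1)^{k+l}\sigma_g)\,\Pi(\theta_k\mathbf 1+\theta_l\sigma)\big].$$
These are probability measures, because the extra factor is nonnegative and has mean one. Let $\delta_j$ be the point mass at the customer who accepts only $j$, and $\delta_\emptyset$ the point mass at the customer who accepts nothing. Put
$$\nu^0=B\delta_\emptyset+2d^2\Lambda^0,\qquad\nu^g=\sum_{j\in\mathcal F_g}\delta_j+2d^2\Lambda^g\quad(g=1,\dots,G).$$
Each of these measures has mass $B+2d^2$.

To compare them, consider the measure-valued function
$$S(\alpha,\gamma)=\mathbb E_\sigma\big[\sigma_g\,\Pi(\alpha\mathbf 1+\gamma\sigma)\big].$$
Near the origin,
$$\Pi(\varphi)=\delta_\emptyset+\sum_{h=1}^G\frac{\varphi_h^2}{4}\sum_{j\in\mathcal F_h}(\delta_j-\delta_\emptyset)+O(|\varphi|^4).$$
Also, $\mathbb E_\sigma[\sigma_g(\alpha+\gamma\sigma_h)^2]$ equals $2\alpha\gamma$ if $h=g$ and $0$ otherwise. It follows that $\partial_\alpha\partial_\gamma S(0,0)=\frac12\sum_{j\in\mathcal F_g}(\delta_j-\delta_\emptyset)$, and hence
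$$\nu^g-\nu^0=2\Big[\partial_\alpha\partial_\gamma S(0,0)-d^2\sum_{k,l}(-1)^{k+l}\omega_k\omega_l\,S(\theta_k,\theta_l)\Big].\tag{5}$$

The marginal of $\Pi(\varphi)$ on $W$ is a product of $|W|$ factors of the form $(1\pm\cos\varphi_h)/2$. So for $|W|\le t$, the marginal $S_W$ is a trigonometric polynomial of degree at most $t$ in each variable.

**Theorem 2.** *For every $t$, $B$ and $G$, there are $G$ uncapacitated populations with 0–1 scores on $GB$ locations that have the same exact data and satisfy $\mathrm{OPT}\ge B/(B+2t^2)$. Every randomized rule has*
$$\mathbb Ef(Y)\le\Big(\frac{2t^2}B+\frac1G\Big)\mathrm{OPT}$$
*on one of them. In particular, $\rho(B,t)\le2t^2/B$.*

*Proof.* Take $d=t$, $Z=B+2t^2$ and $\mu^g=\nu^g/Z$. Applying (4) in each variable shows that the marginal of (5) vanishes on every $W$ with $|W|\le t$. Thus all $\mu^g$ have the same data, and the law of $Y$ does not depend on $g$.

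Some $g$ satisfies $\mathbb E|Y\cap\mathcal F_g|\le B/G$. Under $\mu^g$ we have $f(Y)\le(|Y\cap\mathcal F_g|+2t^2)/Z$, whereas $f(\mathcal F_g)\ge B/Z$. Letting $G\to\infty$ gives the last claim. ∎

**Example.** For $t=2$, the measure $\nu^g$ has three kinds of customers.

* Each location of group $g$ has mass 1 of customers who accept only that location.
* Mass 6 rejects all of group $g$. In each other group, a fair coin sets the acceptance probability to $0$ or $1/2$.
* Mass 2 accepts all of group $g$. In each other group, a fair coin sets the acceptance probability to $1/2$ or $1$.

Whatever $g$ is, each location attracts mass 3. Two locations share mass 2 if they are in the same group, and mass $3/2$ otherwise.

Since $\rho(B,t)$ is nondecreasing in $t$, Theorems 1 and 2 also give $\rho(B,t)\sim2t^2/B$ for either parity when $t\to\infty$ and $t=o(\sqrt B)$.

## 4. A Statistical Analysis with Finitely Many Observations

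For $1\le d\le t$, define
$$M(t,d)=\sup_{y\ge0}\frac{e^{2dy}}{\cosh^{2t}y}=\Big(1+\frac dt\Big)^{t+d}\Big(1-\frac dt\Big)^{t-d},$$
with $0^0=1$. For $d<t$ the supremum is attained at $\tanh y=d/t$. The series $\ln M=t\sum_{k\ge1}(d/t)^{2k}/(k(2k-1))$ shows that
$$e^{d^2/t}\le M(t,d)\le4^{d^2/t},\qquad\ln M(t,d)\sim d^2/t\quad\text{if }d=o(t).\tag{6}$$

The number $M$ enters both the impossibility result and the algorithm through the following identities, valid for real $\varphi$ and $y$:
$$\Big|\sin^2\frac{\varphi+\mathrm iy}2\Big|=\frac{\cosh y-\cos\varphi}2,\qquad\Big|\cos^2\frac{\varphi+\mathrm iy}2\Big|=\frac{\cosh y+\cos\varphi}2.\tag{7}$$

### 4.1 A limit on every adaptive survey

**Theorem 3.** *Let $1\le d<t$, $n\ge B^2$ and $N\le M(t,d)/(648\,Bt^8)$. For every survey procedure with $N$ respondents, there is an uncapacitated population with 0–1 scores and $\mathrm{OPT}\ge B/(B+2d^2+1)$ on which*
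$$\mathbb Ef(Y)\le\frac{2d^2+3}B\,\mathrm{OPT}.$$

*Proof.* Use the construction of Section 3.2 with $G=B$, and give score zero to any further locations. Let $M=M(t,d)$ and $\tanh y=d/t$.

Define one more population $\Gamma$ as follows. Draw $\alpha,\gamma\in[0,2\pi)$ and $\sigma\in\{-1,1\}^G$ uniformly and independently. Then accept each location of group $h$ independently with probability
$$\frac12\Big(1-\frac{\cos(\alpha+\gamma\sigma_h)}{\cosh y}\Big).$$
Put $Z=B+2d^2+1$ and $\mu^g=(\nu^g+\Gamma)/Z$ for $g=0,1,\dots,B$.

Fix $g\ge1$ and a set $W$ with $|W|\le t$, and expand
$$S_W(\alpha,\gamma)=\sum_{|k_1|,|k_2|\le t}\widehat S_{k_1k_2}\,e^{\mathrm i(k_1\alpha+k_2\gamma)}.$$
If $|k_1|>d$, shift $\alpha$ by $-\mathrm iy\operatorname{sgn}k_1$ in the integral that defines $\widehat S_{k_1k_2}$. This produces a factor $e^{-|k_1|y}$ and gives every angle imaginary part $\pm y$. If instead $|k_2|>d$, shift $\gamma$ in the same way. In both cases (7) yields, for every answer pattern on $W$,
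$$|\widehat S_{k_1k_2}|\le e^{-dy}\cosh^t(y)\,\Gamma_W=M^{-1/2}\,\Gamma_W.$$

By (4), the terms with $|k_1|,|k_2|\le d$ contribute nothing to (5). There are at most $9t^2$ other terms, and (5) multiplies each by a number of modulus at most $2(t^2+d^2)\le4t^2$. Therefore
$$|\nu^g_W-\nu^0_W|\le36\,t^4M^{-1/2}\,\Gamma_W.$$
Since $\mu^0_W\ge\Gamma_W/Z$,
$$\mathrm{KL}(\mu^g_W\,\|\,\mu^0_W)\le\chi^2(\mu^g_W\,\|\,\mu^0_W)\le\frac{1296\,t^8}{MZ}.$$

This bound holds for every $W$. By the chain rule, the transcripts of an adaptive procedure under $\mu^g$ and $\mu^0$ have divergence at most $1296\,Nt^8/(MZ)\le2/B^2$. By Pinsker's inequality, their total variation distance is at most $1/B$.

Under $\mu^0$, some $g$ has $\mathbb E|Y\cap\mathcal F_g|\le1$. Under $\mu^g$ this expectation is then at most 2. Hence $\mathbb Ef(Y)\le(2d^2+3)/Z$, whereas $\mathrm{OPT}\ge B/Z$. ∎

### 4.2 A stochastic gradient algorithm for the uncapacitated case

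Let $P_d$ be the Fejér polynomial of degree $d-1$. With $p=\sin^2(\varphi/2)$, it is given by
$$P_d(p)=\frac{\sin^2(d\varphi/2)}{d^2\sin^2(\varphi/2)}=\sum_{|k|<d}\frac{d-|k|}{d^2}\cos k\varphi.\tag{8}$$
It is a convex combination of the polynomials $\cos k\varphi=T_{|k|}(1-2p)$. For $p\in[0,1]$,
$$0\le P_d(p)\le1=P_d(0),\qquad pP_d(p)\le d^{-2},\qquad1-P_d(p)\le d^2p.\tag{9}$$
The last bound follows from $1-\cos k\varphi\le2k^2p$ and $\sum_{|k|<d}(d-|k|)k^2=d^2(d^2-1)/6$.

**Lemma 2.** *Let $d\le t$, and write $P_d(p)=\sum_{s=0}^{t-1}\beta_s\binom{t-1}sp^s(1-p)^{t-1-s}$. Then $|\beta_s|\le t\sqrt{M(t,d)}$ for every $s$.*

*Proof.* The case $t=1$ is trivial. For $t\ge2$, let
$$H(z,z')=\sum_s\beta_s\binom{t-1}sz^s(z')^{t-1-s}=(z+z')^{t-1}P_d\Big(\frac z{z+z'}\Big).$$
Take complex $z,z'$ with $|z|+|z'|=1$ and $z+z'\ne0$. Write $z/(z+z')=\sin^2(\varphi/2)$ with $\varphi$ complex, and put $y=|\operatorname{Im}\varphi|$. By (7), $\cosh y=1/|z+z'|$. By (8) and $\cosh y\le e^y$,
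$$|H(z,z')|\le\frac{e^{(d-1)y}}{\cosh^{t-1}y}\le\frac{e^{dy}}{\cosh^ty}\le\sqrt{M(t,d)}.$$
By continuity, the bound also holds when $z+z'=0$.

Let $p=s/(t-1)$. Averaging $e^{-\mathrm is\alpha}H(pe^{\mathrm i\alpha},1-p)$ over $\alpha$ gives
$$|\beta_s|\binom{t-1}sp^s(1-p)^{t-1-s}\le\sqrt{M(t,d)}.$$
The factor multiplying $|\beta_s|$ is the largest of $t$ binomial probabilities, so it is at least $1/t$. ∎

**Algorithm 2.** Put $R=nt\sqrt{M(t,d)}$, and let $x^1$ be uniform on $\mathcal F$. For $\tau=1,\dots,N$:

1. Draw $j_0$ uniformly from $\mathcal F$, and draw $j_1,\dots,j_{t-1}$ independently from $x^\tau$.
2. Ask a new customer about these locations. Convert her scores to $v$ with a new $r$, and put $s=v_{j_1}+\dots+v_{j_{t-1}}$.
3. Let $\hat g^\tau$ have entry $nv_{j_0}\beta_s$ at $j_0$ and zero elsewhere. Let $x^{\tau+1}$ be the Euclidean projection of $x^\tau+\sqrt{2/N}\,\hat g^\tau/R$ onto the probability simplex.

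At the end, choose $\tau$ uniformly from $\{1,\dots,N\}$ and open $B$ independent draws from $x^\tau$.

**Theorem 4.** *In the uncapacitated case with $1\le d\le\min\{t,\sqrt B\}$, Algorithm 2 returns a plan with*
$$\mathbb Ef(Y)\ge\frac{d^2}{B+3d^2}\Big(\mathrm{OPT}-Bnt\sqrt{2M(t,d)/N}\Big).$$

*Proof.* Put $g(x)=\mathbb E[v\,P_d(x\cdot v)]$. Given $v$ and $x^\tau$, the count $s$ is binomial with parameters $t-1$ and $x^\tau\cdot v$. So the conditional mean of $\hat g^\tau$ given the past is $g(x^\tau)$. Lemma 2 gives $\|\hat g^\tau\|_2\le R$.

Let $x^*$ be uniform on $O$. The simplex has diameter $\sqrt2$, so the standard regret bound for projected gradient steps (Zinkevich 2003) gives
$$\sum_{\tau=1}^N\hat g^\tau\cdot(x^*-x^\tau)\le R\sqrt{2N}.$$
This bound holds for every sequence of vectors of norm at most $R$ and requires no concavity.

For any $p\in[0,1]$ we have
$$\mathbf 1\{v(O)\ge1\}\le B(x^*\cdot v)P_d(p)+1-P_d(p).$$
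Apply this with $p=x^\tau\cdot v$, take expectations, average over $\tau$ and use the regret bound. The result is
$$\mathrm{OPT}\le\mathbb E\big[BpP_d(p)+1-P_d(p)\big]+BR\sqrt{2/N}.$$
By (9), the assumption $d^2\le B$ and (2),
$$BpP_d(p)+1-P_d(p)\le\min\{Bp,B/d^2\}+\min\{Bp,1\}\le(B/d^2+3)\,c(p).$$
Since $\mathbb E\,c(p)=\mathbb Ef(Y)$, the theorem follows. ∎

### 4.3 A greedy algorithm for pilots and the capacitated case

The next algorithm applies the greedy method of Nemhauser et al. (1978) to a potential that differs from the objective, in the spirit of Filmus and Ward (2012). Its fees balance revenue against surplus, as in Feldman et al. (2015), and are used only in the pilots. Grouping variables into blocks is a standard way to reduce the coefficients of approximating polynomials (see Servedio et al. 2012).

Fix an integer $m$ with $1\le m\le(t+1)/2$, and put
$$b=\Big\lfloor\frac t{2m-1}\Big\rfloor,\qquad K=\Big\lceil\frac Bb\Big\rceil,\qquad J=P_m^2,\qquad\psi(s)=\sum_{i=0}^{s-1}J(i/K),\qquad\kappa=\psi(K).$$
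The function $\psi$ is nondecreasing, with $\psi(0)=0$ and $\psi(1)=1$. By (9),
$$\kappa\le1+\int_0^\infty\min\{1,K/(m^2z)\}^2\,dz=1+2K/m^2.$$
If $K=1$, then $\kappa=1$. Otherwise $K\le2B/b\le8mB/t$. In both cases,
$$\kappa\le1+\frac{16B}{tm}.\tag{10}$$

The algorithm selects locations one at a time, each with a fee $\lambda_j$, and places the $i$-th selected location in block $\lceil i/b\rceil$. For a customer $(a,r)$, call $j$ *active* if $a_j-\lambda_j>r$. Let $s$ be the number of blocks that contain an active location, and let $\Phi_i=\mathbb E\,\psi(s)$ after $i$ selections.

The *current block* is the one that receives the next location. Adding $j$ to it with fee $\lambda$ raises the potential by
$$H_j(\lambda)=\mathbb E\big[\mathbf 1\{a_j-\lambda>r\}\ \mathbf 1\{\text{no location of the current block is active}\}\ J(s/K)\big].$$
The function $H_j$ is nonnegative and 1-Lipschitz, and $H_j(1)=0$. Because $J\ge0$ and $J(0)=1$,
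$$H_j(\lambda)\ge\mathbb P(a_j-\lambda>r,\ s=0).\tag{11}$$

**Algorithm 3.** Given $\varepsilon\in(0,1)$, put $\xi=1/\lceil16B/\varepsilon\rceil$. Repeat the following $B$ times.

1. For every unselected $j$ and every $\lambda\in\{0,\xi,2\xi,\dots,1\}$, compute an estimate $\widehat H_j(\lambda)$ within $\xi$ of $H_j(\lambda)$.
2. For each unselected $j$, choose the grid point $\lambda_j$ that minimizes $|\widehat H_j(\lambda)-C_j\lambda|$. In the uncapacitated case, take $\lambda_j=0$ instead.
3. Select the unselected $j$ with the largest $\widehat H_j(\lambda_j)$, and fix its fee.

**Theorem 5.** *Algorithm 3 can be run with $2^{O(m)}\mathrm{poly}(n,1/\varepsilon)$ time and pilot observations. It returns a plan with*
$$\mathbb E\,Q(Y)\ge\frac{1-1/e}2\cdot\frac{tm}{tm+16B}\,\mathrm{OPT}-\varepsilon.$$
*In the uncapacitated case the factor $1/2$ can be removed.*

*Proof.* *Estimation.* Write $J(1-z)=\sum_{l=0}^{2m-2}c_lz^l$. By the Chebyshev recurrence, the absolute values of the coefficients of $T_k(2z-1)$ sum to at most $7^k$. Hence $\sum_l|c_l|\le49^m$ by (8).

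Let $U_l$ be the union of the current block and $l$ blocks drawn uniformly with replacement from all $K$ blocks, including the empty ones. Then $|U_l\cup\{j\}|\le(2m-1)b\le t$. Given $(a,r)$, the probability that $U_l$ has no active location is
$$\mathbf 1\{\text{no location of the current block is active}\}\,(1-s/K)^l.$$
Therefore, giving $j$ the fee $\lambda$,
$$H_j(\lambda)=\sum_lc_l\big[\mathbb P(U_l\cup\{j\}\text{ has an active location})-\mathbb P(U_l\text{ has an active location})\big].$$
Each probability is the chance of a visit to a pilot in which all fees are raised by a common random amount $r$. By Hoeffding's inequality and a union bound, the stated number of observations makes all estimates accurate with probability at least $1-\varepsilon/2$. We argue on this event.

The function $H_j(\lambda)-C_j\lambda$ is 2-Lipschitz and has a zero in $[0,1]$, so its absolute value is at most $\xi$ at some grid point. Hence step 2 ensures
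$$|H_j(\lambda_j)-C_j\lambda_j|\le3\xi.\tag{12}$$

*The potential becomes large.* Consider step $i+1$. Apply (1) to $O$, using the fixed fees for selected locations and the fees from step 2 for the others. Three bounds apply.

* By (12), the selected locations contribute at most $\Phi_i+3B\xi$ to $\sum_jC_j\lambda_j$.
* By (11), the probability that $O$ has an active location is at most $\mathbb P(s\ge1)+\sum_jH_j(\lambda_j)$, where the sum is over the unselected $j\in O$. Moreover, $\mathbb P(s\ge1)\le\Phi_i$.
* Every unselected $j$ has $H_j(\lambda_j)\le\Phi_{i+1}-\Phi_i+2\xi$ and $C_j\lambda_j\le H_j(\lambda_j)+3\xi$.

Together these give
$$\mathrm{OPT}\le2\Phi_i+2B(\Phi_{i+1}-\Phi_i)+10B\xi.$$
Solving the recurrence from $\Phi_0=0$ yields $\Phi_B\ge(1-1/e)\mathrm{OPT}/2-5B\xi$.

*The potential certifies utility.* Let $\lambda^*$ attain the minimum in (1) for the final plan $Y$. By (12), the steps that selected a location with $\lambda_j\le\lambda_j^*$ raised the potential by at most $\sum_{j\in Y}C_j\lambda_j^*+3B\xi$ in total.

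Now fix $(a,r)$ and consider the other steps. All increments of $\psi(s)$ are nonnegative, so these steps raised it by at most $\kappa$. They raised it only if some $j\in Y$ has $a_j-\lambda_j^*>r$. Their contribution to $\Phi_B$ is therefore at most $\kappa\,\mathbb E\max_{j\in Y}(a_j-\lambda_j^*)^+$.

Hence $\Phi_B\le\kappa\,Q(Y)+3B\xi$, and
$$Q(Y)\ge\frac{1-1/e}{2\kappa}\,\mathrm{OPT}-8B\xi.$$
The claim follows from (10), since $8B\xi\le\varepsilon/2$ and the failure event costs at most $\varepsilon/2$.

In the uncapacitated case all fees are zero. The same argument gives $\mathrm{OPT}\le\Phi_i+B(\Phi_{i+1}-\Phi_i)+2B\xi$ and $\Phi_B\le\kappa f(Y)$, which removes the factor $1/2$. ∎

### 4.4 The best guarantee as a function of the sample size

A bounded sample cannot detect arbitrarily rare demand. We therefore define $\rho_N$ as the best ratio that a procedure with $N$ observations can guarantee over all instances with $n$ locations and $\mathrm{OPT}\ge1/n$.

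**Corollary 1.** *Let $n\ge B^2$.*

*(a) There is an absolute constant $c_0$ such that, for $N\ge n^{c_0}$,*
$$\rho_N=\Theta\Big(\min\Big\{1,\ \frac{t\,\min\{t,\log N\}}B\Big\}\Big).$$
*This holds with or without capacities, and for surveys or pilots. The implied constants are absolute, and the order is attained in time polynomial in $n$ and $N$.*

*(b) For surveys in the uncapacitated case, if $\log n=o(\log N)$, $\log N=o(t)$ and $t\log N=o(B)$, then*
$$(1-o(1))\frac{t\ln N}B\le\rho_N\le(2+o(1))\frac{t\ln N}B.$$

*Proof.* (a) For the lower bound, apply Theorem 5 with $\varepsilon=1/(110n^2)$. Its ratio is at least $1/(55n)$, so the additive error costs at most half of the guarantee. When $c_0$ is large enough, $N$ observations allow $m=\Theta(\min\{t,\log N\})$.

For the upper bound, it suffices to treat surveys in the uncapacitated case. Put $d=\lceil\sqrt{t\ln(648\,Bt^8N)}\,\rceil$, so that $d^2=O(t\log N)$. Theorem 2 with $G=B$, padded with locations of score zero, gives $\rho_N\le(2t^2+1)/B$. If $d<t$, then (6) and Theorem 3 also give $\rho_N\le(2d^2+3)/B$. Whenever one of these bounds is below 1, its populations have $\mathrm{OPT}\ge1/2\ge1/n$. Hence $\rho_N=O(\min\{t,d\}^2/B)$.

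(b) Fix $\varepsilon\in(0,1)$. Apply Theorem 4 with $d=\lfloor(1-\varepsilon)\sqrt{t\ln N}\rfloor$ and Theorem 3 with $d=\lceil(1+\varepsilon)\sqrt{t\ln N}\rceil$. By (6), $M(t,d)=N^{(1\mp\varepsilon)^2+o(1)}$ in the two cases, while every polynomial in $n$ is $N^{o(1)}$. So the error term of Theorem 4 is $o(\mathrm{OPT})$, and the hypothesis of Theorem 3 eventually holds. Now let $\varepsilon\to0$. ∎

For fixed $\varepsilon>0$ and $t=\Omega(B/\log B)$, Theorem 5 with $m=O(\varepsilon^{-1}\log B)$ gives an uncapacitated ratio of $1-1/e-\varepsilon$ in polynomial time, for large $B$ and $\mathrm{OPT}\ge1/n$. No constant above $1-1/e$ is possible in polynomial time, even when the population is known, unless P = NP (Feige 1998).

## 5. Concluding Remarks

The maximum attraction principle gives the worst-case demand consistent with single-location data, and such data are worth only $\Theta(1/B)$ of the optimum. Below $\sqrt B$, the value of exact data grows quadratically with the number of locations observed together. With $N$ observations, the growth becomes linear once $t$ exceeds $\log N$. In that range, doubling the length of the questionnaire has the same effect on the bounds as squaring the number of respondents.

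The leading constant remains undetermined in three cases:

* For a fixed odd $t\ge3$ and exact data, it lies between $2(t-1)^2$ and $2t^2$.
* For finite surveys, Corollary 1(b) leaves a factor of two.
* With capacities and exact data, Proposition 1 and Theorem 2 leave a factor of two.

Unequal opening costs are not treated here.

## References

Ahmadnejadsaein M, Bennouna A, El Housni O (2026) The value of experiments in assortment optimization. arXiv:2610.40557.

Balkanski E, Rubinstein A, Singer Y (2017) The limitations of optimization from samples. *Proc. STOC*.

Basciftci B, Ahmed S, Shen S (2021) Distributionally robust facility location problem under decision-dependent stochastic demand. *European Journal of Operational Research* 292.

Bogdanov A, Mande NS, Thaler J, Williamson C (2019) Approximate degree, secret sharing, and concentration phenomena. *Proc. APPROX/RANDOM*.

Bogdanov A, Williamson C (2017) Approximate bounded indistinguishability. *Proc. ICALP*.

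Chierichetti F, Giacchini M, Kumar R, Panconesi A, Tomkins A (2024) Tight bounds for learning RUMs from small slates. *Proc. NeurIPS*.

Downie A, Gharesifard B, Smith SL (2022) Submodular maximization with limited function access. arXiv:2201.00724.

Feige U (1998) A threshold of ln n for approximating set cover. *Journal of the ACM* 45.

Feldman M, Gravin N, Lucier B (2015) Combinatorial auctions via posted prices. *Proc. SODA*.

Filmus Y, Ward J (2012) The power of local search: Maximum coverage over a matroid. *Proc. STACS*.

Grover LK (1996) A fast quantum mechanical algorithm for database search. *Proc. STOC*.

Horel T, Singer Y (2016) Maximization of approximately submodular functions. *Proc. NeurIPS*. arXiv:2411.10949.

Huang X, Viola E (2022) Approximate degree, weight, and indistinguishability. *ACM Transactions on Computation Theory* 14.

Kahn J, Linial N, Samorodnitsky A (1996) Inclusion-exclusion: Exact and approximate. *Combinatorica* 16.

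Linial N, Nisan N (1990) Approximate inclusion-exclusion. *Combinatorica* 10.

Luo F (2020) A distributionally-robust service center location problem with decision dependent demand induced from a maximum attraction principle. arXiv:2011.12514.

Luo F (2021) Polyhedral analysis of a polytope from a service center location problem with a type of decision-dependent customer demand. arXiv:2112.05252.

Luo F, Mehrotra S (2019) Service center location with decision dependent utilities with an application to early stage testing and vaccination in epidemic planning. arXiv:1910.09765.

Nemhauser GL, Wolsey LA, Fisher ML (1978) An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming* 14.

Rahimian H, Mehrotra S (2026) On the relevance of incorporating decision dependence in distributional ambiguity. arXiv:2609.33926.

Riesz M (1914) Eine trigonometrische Interpolationsformel und einige Ungleichungen für Polynome. *Jahresbericht der Deutschen Mathematiker-Vereinigung* 23.

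Sarantopoulos Y (1991) Bounds on the derivatives of polynomials on Banach spaces. *Mathematical Proceedings of the Cambridge Philosophical Society* 110.

Servedio RA, Tan LY, Thaler J (2012) Attribute-efficient learning and weight-degree tradeoffs for polynomial threshold functions. *Proc. COLT*.

Zinkevich M (2003) Online convex programming and generalized infinitesimal gradient ascent. *Proc. ICML*.
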